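\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\LCB}{\mathbf{LCB}}
\newcommand{\UCB}{\mathbf{UCB}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
{\Large Near-minimax Multi-objective Bayesian Optimization of Risk Measures\\ without Paying for the Environmental Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how many simulator calls are needed to identify, to accuracy $\epsilon$, the Pareto front of risk measures of black-box functions $f^{(m)}(x,w)$. The guarantee of Inatsu et al.\ requires $T\gtrsim\kappa_T^2/\epsilon^2$, where $\kappa_T$ is the maximum information gain on the joint space of designs $x$ and environments $w$. Known non-adaptive designs reduce this to $\kappa_T/\epsilon^2$. We show that for conditional value-at-risk, mean absolute deviation, standard deviation and many other nonlinear risk measures, the information gain of a \emph{slice} with $w$ fixed suffices. For a Mat\'ern-$\nu$ kernel with $d_x$ design and $d_w$ environmental variables, the exponent of $1/\epsilon$ falls from $2+(d_x+d_w)/\nu$ to $2+d_x/(\nu+d_w/2)$, and we prove that no algorithm has a smaller exponent. More generally, we give an explicit rate for every law-invariant coherent risk measure in terms of its values on indicator functions. One design attains all these rates up to logarithms, and all of them are minimax optimal when $\nu\ge1$ and there are at least $d_x+2$ objectives.
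\end{abstract}

\section{Introduction}
This study concerns Pareto optimization of expensive black-box functions under input uncertainty (IU). Each function $f^{(m)}(x,w)$, $m\in[M]=\{1,\ldots,M\}$, depends on a design variable $x\in\X$ and a random environmental variable $w\in\Omega$. A risk measure $\rho^{(m)}$ summarizes the dependence on $w$ as $F^{(m)}(x)=\rho^{(m)}(f^{(m)}(x,\cdot))$, and the task is to find the Pareto front (PF) of
\[
\max_{x\in\X}\ \bm F(x),\qquad \bm F(x)=(F^{(1)}(x),\ldots,F^{(M)}(x)).
\]

\citet{inatsu24} solved this problem for general risk measures by Bayesian optimization (BO) with bounding boxes. By their Theorems 4.1 and 4.2, the method returns an $\epsilon$-accurate front once $q(s_T)\le\epsilon$, where $s_T$ is of order $\kappa_T/\sqrt T$ and $q$ is a modulus of continuity for the supremum norm. This means $T\gtrsim\kappa_T^2/\epsilon^2$ for conditional value-at-risk (CVaR) and $T\gtrsim\kappa_T^2/\epsilon^4$ for standard deviation. One factor $\kappa_T$ can be removed with known tools. The design of \citet{vakili21a} estimates $f^{(m)}$ uniformly on $\X\times\Omega$, and substituting the estimate into $\rho^{(m)}$ gives the condition $T\gtrsim\kappa_T/\epsilon^2$, up to logarithms. This is the best previous guarantee we know for nonlinear risk measures.

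Both guarantees pay for learning $f^{(m)}$ on the joint space. We avoid this cost by drawing values of $w$ at random and interpolating only in $x$. Many of the resulting slices are measured coarsely and a few accurately. Table~\ref{tab:comp} shows the effect. Our contributions are the following.
\begin{itemize}
\item For every continuous kernel, we construct bounding boxes and prove accuracy and termination theorems. For CVaR, deviation measures and other $L^2$-Lipschitz risk measures of spectral type, a slice information gain $\bar\kappa_T$ replaces $\kappa_T$.
\item For Mat\'ern kernels, we obtain an explicit rate for every risk measure of spectral type, a class that contains all law-invariant coherent risk measures.
\item We prove lower bounds against all adaptive algorithms. They match the first two rows of Table~\ref{tab:comp} for all $M,\nu,d_x,d_w$, and match the general rate under the conditions of Theorem~\ref{thm:lower}.
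\end{itemize}

\begin{table}[t]
\centering
\caption{Exponent of $1/\epsilon$ in the number of evaluations for the Mat\'ern-$\nu$ kernel, with $d=d_x+d_w$ and $D=2\nu+d$. The first column requires $2\nu>d$. The tail index is defined in Section~\ref{sec:theory}.}
\label{tab:comp}
\small
\begin{tabular}{c||c|c|c}\hline
Risk measure & \citet{inatsu24} & Uniform estimate & Proposed\\ \hline\hline
CVaR, mean abs.\ deviation & $2D/(2\nu-d)$ & $2+d/\nu$ & $2+d_x/(\nu+d_w/2)$\\
Standard deviation & $4D/(2\nu-d)$ & $2+d/\nu$ & $2+d_x/(\nu+d_w/2)$\\
Coherent, tail index $p\ge2$ & $2D/(2\nu-d)$ & $2+d/\nu$ & $D/(\nu+d_w/p)$\\
Value-at-risk ($\nu>1$) & $2D/(2\nu-d)$ & $2+d/\nu$ & $\min\{2+\frac d\nu,\ 4+\frac{2d_x}{\nu+d_w/2}\}$\\ \hline
\end{tabular}
\end{table}

\paragraph{Related Work}
Existing guarantees for BO of nonlinear risk measures are stated in terms of the joint gain $\kappa_T$. This applies to mean--variance objectives \citep{iwazaki21}, to CVaR \citep{nguyen21,margraf26}, and to general measures under a Gaussian process prior \citep{inatsu25}. \citet{ma26} obtain the $\sqrt{\kappa_T/T}$ rate for adversarially perturbed inputs. The Bayes risk is an exception, because linearity allows the kernel to be integrated over $w$ \citep{kirschner19}.

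Several of our tools are borrowed. Sampling at the point of largest variance with fixed-design confidence intervals follows \citet{vakili21a}, and \citet{calandriello22} studied replication at few points. The allocation over slices is multilevel Monte Carlo \citep{giles08}. For a single distribution, nested simulation is known to estimate CVaR at the Monte Carlo rate under regularity conditions \citep{giles19,nested26}; see also \citet{wang22} for related functionals of infinite-armed bandits. The description of a coherent risk measure by its values on indicators is studied by \citet{frohlich24}, and a threshold at $p=2$ also appears in the rates of \citet{duchi21}. Our lower bounds develop the bump construction of \citet{scarlett17}. What is new is the reduction to slices and the resulting upper and lower bounds for the PF.

\section{Preliminary}
\paragraph{Problem Setup}
Let $\X\subset\mathbb R^{d_x}$ and $\Omega\subset\mathbb R^{d_w}$ be compact, and let $P$ be the known law of $w$. We work in the simulator setting: an evaluation at any chosen $(x,w)$ returns each $f^{(m)}(x,w)$ with independent $N(0,\varsigma^2)$ noise, $\varsigma>0$. A risk measure is a real functional of bounded measurable functions on $\Omega$ that is bounded on uniformly bounded sets. Quantities attached to one objective, such as $f,\rho,k,B,\varsigma$, may depend on $m$, and we usually omit this index.

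For $S\subset\mathbb R^M$, let $\Dom(S)$ consist of the vectors that are coordinatewise at most some element of $S$, and let $\Par(S)=\partial\Dom(S)$. The PF is $Z^*=\Par(\bm F(\X))$. As in \citet{inatsu24}, a nonempty output $\Pi\subset\X$ is judged by its \emph{inference discrepancy}
\[
I(\Pi)=\max\Big\{\sup_{y\in Z^*}\dist\big(y,\Par(\bm F(\Pi))\big),\ \sup_{x\in\Pi}\dist(\bm F(x),Z^*)\Big\},
\]
where distances are in the maximum norm.

Let $Q_g(\beta)=\inf\{y:P(g\le y)\ge\beta\}$ and $H(\alpha;g)=\int_{1-\alpha}^1Q_g$. We use the standard representations \citep{rockafellar02}
\begin{equation}\label{eq:H}
H(\alpha;g)=\max\{\E[\chi g]:0\le\chi\le1,\ \E\chi=\alpha\}=\min_\tau\{\alpha\tau+\E(g-\tau)_+\}.
\end{equation}
If $|g|\le B$, some minimizer $\tau^*\in[-B,B]$ satisfies $P(g>\tau^*)\le\alpha$. The first representation gives
\begin{equation}\label{eq:Hlip}
|H(\alpha;g)-H(\alpha;g')|\le\min\{\sqrt\alpha\,\|g-g'\|_{L^2(P)},\ \alpha\|g-g'\|_\infty\}.
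\end{equation}

\paragraph{Regularity Assumption}
The kernel $k$ on $\X\times\Omega$ is continuous with $k(z,z)\le1$, and $f$ has norm at most $B$ in its reproducing kernel Hilbert space $\mathcal H(k)$. We also fix \emph{slice kernels} $k_w$ on $\X$, measurable in $w$, such that
\begin{equation}\label{eq:slice}
\E\,\|f(\cdot,w)\|^2_{\mathcal H(k_w)}\le B^2 .
\end{equation}
This is not a further assumption on $f$. Restriction does not increase the norm, so $k_w(x,x')=k((x,w),(x',w))$ always satisfies \eqref{eq:slice}. Section~\ref{sec:matern} uses a better choice.

For each $t$, fix finite sets $\X_t\subset\X$, $\Omega_t\subset\Omega$ and rounding maps $\pi_t$ onto them, such that rounding either argument moves $k(\cdot,(x,w))$ by at most $1/t$ in $\mathcal H(k)$, for all $x,w,m$. Rounding one argument then changes $f$ by at most $B/t$. Such sets exist by uniform continuity, and for H\"older continuous kernels their sizes can be taken polynomial in $t$.

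\paragraph{Gaussian Process Model}
For a kernel $k'$, points $z_1,\ldots,z_i$ with Gram matrix $\bm K$, and noise variance $\lambda$, the posterior weights and variance are
\[
\omega(z)=(\bm K+\lambda\bm I)^{-1}\bm k(z),\qquad \sigma_i^2(z)=k'(z,z)-\bm k(z)^\top\omega(z),
\]
where $\bm k(z)=(k'(z_l,z))_{l\le i}$. The maximum information gain of $k'$ is the supremum of $\frac12\log\det(\bm I+\varsigma^{-2}\bm K)$ over $t$ points, with repetition allowed. Let $\kappa_t$ be this quantity for $k$, and let $\bar\kappa_t$ be its supremum over the kernels $k_w$. For restrictions, $\bar\kappa_t\le\kappa_t$. Either quantity may be replaced by an upper bound throughout.

\section{Proposed Method}
The method runs in rounds $t=2,4,8,\ldots$. Each round uses fresh evaluations for each objective. For a confidence level $\delta\in(0,1)$, put
\[
r=\Big\lfloor\frac{t}{\lfloor3\kappa_t\rfloor+1}\Big\rfloor,\quad
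\bar r=\Big\lfloor\frac{t}{\lfloor3\bar\kappa_t\rfloor+1}\Big\rfloor,\quad
L=\lfloor\log_4\bar r\rfloor,\quad
\iota=\log\frac{6M|\X_t|t^4}{\delta},
\]
and $b=2B+4\varsigma\sqrt{2\iota}$. Define the \emph{tail radius} and the \emph{uniform radius} by
\begin{equation}\label{eq:radii}
a_t=2^{-L}\{(3L+1)b\sqrt\iota+(\varsigma+3)B\},\qquad
c_t=\frac{\varsigma\big(B+\sqrt{2\iota+2\log|\Omega_t|}\big)}{\sqrt r}+\frac Bt .
\end{equation}
If $r=0$ or $\bar r=0$, the corresponding design below is skipped and its radius is infinite.

\subsection{Acquisition Function}
Given a kernel on a finite set and $\lambda>0$, repeatedly select a point of largest posterior variance, breaking ties in a fixed order, until all variances are at most $\lambda$. We call the selected points \emph{anchors}. They do not depend on observed values.

\begin{lemma}\label{lem:anchor}
Let $k'$ have maximum information gain at most $\kappa$ for $t$ points. Let $n=\lfloor3\kappa\rfloor+1\le t$ and $\lambda=\varsigma^2/\lfloor t/n\rfloor$. Then there are fewer than $n$ anchors $z_i$, and for every $z$ in the finite set and every $g\in\mathcal H(k')$,
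\[
\|\omega(z)\|_2\le1,\qquad \Big|g(z)-\sum_i\omega_i(z)g(z_i)\Big|\le\sqrt\lambda\,\|g\|_{\mathcal H(k')}.
\]
\end{lemma}

Each round uses two designs.
\begin{description}
\item[Joint design.] Compute the anchors of $k$ on $\X_t\times\Omega_t$ with $\lambda=\varsigma^2/r$, and evaluate each $r$ times.
\item[Slice design.] For each level $j=0,\ldots,L-1$, draw $N_j=4^{L-j}$ independent environments from $P$. For each draw $w$, compute the anchors $x_i$ of $k_w$ on $\X_t$ with $\lambda=\varsigma^2/\bar r$, and evaluate each $(x_i,w)$ exactly $4^j$ times.
\end{description}
By Lemma~\ref{lem:anchor}, the joint design and each level cost at most $t$ evaluations.

\subsection{Credible Interval and Bounding Box}
Let $\mu(z)=\sum_i\omega_i(z)\bar y_i$, where $\bar y_i$ is the sample mean at the $i$-th anchor of the joint design.

Fix $x\in\X_t$. For a draw $w$ at level $j$ and $0\le l\le j$, let $\mu_l$ be the analogous estimate of $f(x,w)$ from the first $4^l$ replicates at the anchors of that draw. With $\clip$ denoting projection onto $[-B,B]$, define the increasing lower bounds
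\[
\ell_{-1}=-B,\qquad \ell_l=\clip\Big(\max_{0\le i\le l}(\mu_i-b\,2^{-i-2})\Big),
\]
and set $Y_j(\tau)=(\ell_j-\tau)_+-(\ell_{j-1}-\tau)_+$. Write $\hat\E_j$ for the average over the draws at level $j$. For $\alpha\in\{1/t,2/t,\ldots,1\}$, let $J(\alpha)$ be the number of levels with $\alpha N_j\ge\iota$, and put
\[
\hat H^+_x(\alpha)=\min_{\tau\in\{-B+2Bi/t\,:\,0\le i\le t\}}\Big\{\alpha\tau+\sum_{j<J(\alpha)}\hat\E_jY_j(\tau)\Big\}.
\]
Set $\hat H^+_x(0)=0$, and $\hat H^+_x(\alpha)=\hat H^+_x(\lfloor t\alpha\rfloor/t)$ for other $\alpha$. Define $\hat H^-_x$ in the same way from the negated observations.

Let $G_t(x)$ be the set of measurable $g:\Omega\to[-B,B]$ such that, for all $w\in\Omega$, all $\alpha\in[0,1]$ and both signs,
\[
|g(w)-\mu(x,\pi_t(w))|\le c_t,\qquad |H(\alpha;\pm g)-\hat H_x^\pm(\alpha)|\le a_t\sqrt\alpha .
\]
The $m$-th coordinates of $\LCB_t(x)$ and $\UCB_t(x)$ are the infimum and supremum of $\rho^{(m)}$ over $G_t^{(m)}(x)$. Both are set to zero if this set is empty. The first constraint is a pointwise band like that of \citet{inatsu24}. The second restricts the distribution of $g$ without locating its large values, and this is why it costs less.

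\subsection{Pareto Front Estimation}
We keep the pessimistic estimate and the maximin distance of \citet{inatsu24}:
\[
\hat\Pi_t=\{x\in\X_t:\LCB_t(x)\in\Par(\LCB_t(\X_t))\},\quad
A_t=\max_{x\in\X_t}\dist\big(\UCB_t(x),\Dom(\LCB_t(\hat\Pi_t))\big).
\]

\subsection{Stopping Condition}
Let $q(a,c)$ be the supremum of $|\rho(g)-\rho(g')|$ over measurable $g,g':\Omega\to[-B,B]$ with
\begin{equation}\label{eq:q}
\|g-g'\|_\infty\le c,\qquad |H(\alpha;\pm g)-H(\alpha;\pm g')|\le a\sqrt\alpha\quad(0\le\alpha\le1).
\end{equation}
Any upper bound that is nondecreasing in both arguments may be used instead. Put $e_t=\max_mq^{(m)}(B/t,B/t)$.

\begin{quote}
\textbf{Algorithm 1.} For $t=2,4,8,\ldots$: run both designs for each objective; compute $\hat\Pi_t$ and $A_t$; if $A_t+e_t\le\epsilon$, stop and return $\hat\Pi_t$.
\end{quote}

\section{Theoretical Analysis}\label{sec:theory}
We first treat general kernels under the regularity assumption. All proofs are in Appendix~\ref{app}.

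\begin{lemma}\label{lem:cover}
With probability at least $1-\delta$, we have $f^{(m)}(x,\cdot)\in G_t^{(m)}(x)$ for all rounds $t$, all $m\in[M]$ and all $x\in\X_t$.
\end{lemma}

Neither the designs nor this event depend on the risk measures, so the same data serve all of them.

\begin{theorem}[Accuracy]\label{thm:acc}
On the event of Lemma~\ref{lem:cover}, $I(\hat\Pi_t)\le A_t+e_t$ in every round. In particular, the output of Algorithm 1 has discrepancy at most $\epsilon$.
\end{theorem}

\begin{theorem}[Termination]\label{thm:term}
In every round,
\[
A_t+e_t\le2\max_mq^{(m)}(2a_t,2c_t).
\]
If $t$ is the first round in which the right-hand side is at most $\epsilon$, then Algorithm 1 stops after at most $2Mt(1+\log_4t)$ evaluations.
\end{theorem}

For H\"older continuous kernels and fixed $B,\varsigma,M,\delta$, the finite radii in \eqref{eq:radii} satisfy
\begin{equation}\label{eq:order}
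a_t=O\Big(\sqrt{(1+\bar\kappa_t)/t}\,\log^2t\Big),\qquad c_t=O\Big(\sqrt{(1+\kappa_t)\log t/t}\Big).
\end{equation}
It remains to see which radius governs a given risk measure.

\begin{definition}
A risk measure is of \emph{spectral type} if $\rho=\xi R$ with $\xi\in\{+1,-1\}$ and
\[
R(g)=\sup_{\psi\in\Psi}\int_0^1Q_g\psi ,
\]
where $\Psi$ is a family of nondecreasing functions on $(0,1)$ with $0<K:=\sup_\Psi\|\psi\|_{L^1}<\infty$. We call $\rho$ \emph{convex} if $\xi=+1$ and \emph{concave} if $\xi=-1$. Define
\[
\varphi(v)=\sup_{\psi\in\Psi}\max\Big\{\int_{1-v}^1\psi,\ -\int_0^v\psi\Big\},\qquad
\Phi(a,c)=\sup_{0<v\le1}\varphi(v)\min\Big\{\frac a{\sqrt v},\,c\Big\}.
\]
We say that $\rho$ has \emph{tail index} $p\in[1,\infty]$ if $\varphi(v)\asymp v^{1/p}$ as $v\to0$.
\end{definition}

Thus $\varphi(v)$ is the larger value of $R$ on $\pm$ the indicator of an event of probability $v$. We have $0\le\varphi\le K$, and $R$ is $K$-Lipschitz for $\|\cdot\|_\infty$. On an atomless space, every law-invariant coherent risk measure on bounded functions is of spectral type \citep{kusuoka01,jouini06}. So is the standard deviation, with $\Psi=\{\psi\text{ nondecreasing}:\int\psi=0,\ \|\psi\|_{L^2}\le1\}$, and so is the mean absolute deviation, which equals $2\max_\alpha\{H(\alpha;g)-\alpha H(1;g)\}$.

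The Bayes risk, CVaR and mean absolute deviation have tail index $1$. The standard deviation and the worst mean over a $\chi^2$-divergence ball have index $2$. The essential infimum and supremum have index $\infty$.

\begin{theorem}\label{thm:q}
If $\rho$ is of spectral type, then $q(a,c)\le\Lambda\,\Phi(a,c)$ for all $a,c\in(0,\infty)$, where $\Lambda=4+4\lceil(\log_2(c/a))_+\rceil$.
\end{theorem}

\begin{table}[t]
\centering
\caption{Upper bounds on $q(a,c)$. One may always replace $c$ by $\min\{c,2B\}$.}
\label{tab:q}
\begin{tabular}{c||c}\hline
Risk measure (or its negative) & Bound\\ \hline\hline
Bayes risk & $\min\{a,c\}$\\
$\alpha$-CVaR, $-H(\alpha;-g)/\alpha$ & $\min\{a/\sqrt\alpha,\,c\}$\\
Mean absolute deviation & $\min\{4a,2c\}$\\
Standard deviation & $\min\{\Lambda a,c\}$\\
Variance & $2B\min\{\Lambda a,c\}$\\
Spectral type with $\varphi(v)\le Cv^{1/p}$, $p\ge2$ & $C\Lambda\,a^{2/p}c^{1-2/p}$\\
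Worst-case, best-case, value-at-risk & $c$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab:q} lists the resulting bounds. Suppose that the kernels are H\"older continuous and that each risk measure is in one of the first five rows, or in the sixth with $p=2$. By \eqref{eq:order}, for $\epsilon\le1$ the algorithm stops once
\[
t\ \ge\ C\,\epsilon^{-2}\,\big(1+\max_m\bar\kappa_t^{(m)}\big)\log^6t .
\]
The joint gain $\kappa_t$ does not appear. For a product of normalized kernels $k_\X k_\Omega$, the quantity $\bar\kappa_t$ is the information gain of $k_\X$, as it would be without IU.

\subsection{Minimax Analysis for Mat\'ern Kernels}\label{sec:matern}
In this subsection, $\X=[0,1]^{d_x}$ and $\Omega=[0,1]^{d_w}$ with $d_x,d_w\ge1$, the density of $P$ lies in $[p_{\min},p_{\max}]\subset(0,\infty)$, and each $k^{(m)}$ is a Mat\'ern kernel of smoothness $\nu>0$. Constants may depend on all problem parameters except $T$, $t$ and $\epsilon$, and $\tilde O$ hides powers of logarithms.

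\begin{lemma}\label{lem:slice}
After multiplying $B$ by a constant, \eqref{eq:slice} holds with $k_w$ equal to a Mat\'ern kernel on $\X$ of smoothness $\nu+d_w/2$.
\end{lemma}

We run Algorithm 1 with this slice kernel. Put $D=2\nu+d_x+d_w$ and, for a risk measure of spectral type,
\[
\epsilon_T^{(m)}=\Phi^{(m)}\big(T^{-(\nu+d_w/2)/D},\ T^{-\nu/D}\big).
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let all $\rho^{(m)}$ be of spectral type. There is a constant $C$ such that, for all large $T$, Algorithm 1 stops within $T$ evaluations whenever $\epsilon\ge C(\log T)^4\max_m\epsilon_T^{(m)}$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let all $\rho^{(m)}$ be of spectral type, and fix $m$. Define $\underline\epsilon_T$ by any of the following:
\begin{enumerate}
\item[(a)] $\underline\epsilon_T=T^{-(\nu+d_w/2)/D}$, with no further condition;
\item[(b)] $\underline\epsilon_T=\epsilon_T^{(m)}$, if $\rho^{(m)}$ is convex;
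\item[(c)] $\underline\epsilon_T=\epsilon_T^{(m)}$, if $\rho^{(m)}$ is concave, $\nu\ge1$ and $M\ge d_x+2$.
\end{enumerate}
There is $c_0>0$ such that the following holds for all large $T$. For every adaptive, randomized algorithm that makes at most $T$ evaluations, there are $f^{(1)},\ldots,f^{(M)}$ of norm at most $B$ for which its output satisfies $I(\hat\Pi)>c_0\underline\epsilon_T$ with probability at least $3/8$.
\end{theorem}

\begin{corollary}\label{cor:p}
Let $\rho^{(m)}$ have tail index $p_m$, let $p=\max\{2,p_1,\ldots,p_M\}$, and fix $\delta\le1/3$. Algorithm 1 uses $\tilde O(\epsilon^{-D/(\nu+d_w/p)})$ evaluations. This exponent is minimax optimal in each of three cases: $p=2$; the index $p$ is attained by a convex measure; or $\nu\ge1$ and $M\ge d_x+2$. For $p=2$ it equals $2+d_x/(\nu+d_w/2)$.
\end{corollary}

For example, consider the mean and the negative standard deviation with $d_x=d_w=3$ and $\nu=5/2$. The bound of \citet{inatsu24} does not converge, uniform estimation gives the exponent $4.4$, and the minimax exponent is $2.75$.

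Value-at-risk is not of spectral type, but its exponent also stays bounded as $d_w$ grows.

\begin{theorem}\label{thm:var}
Let $\nu>1$, and let each $\rho^{(m)}(g)=Q_g(\alpha_m)$ with $\alpha_m\in(0,1)$. On the event of Lemma~\ref{lem:cover}, Algorithm 1 stops after $\tilde O(\epsilon^{-\vartheta})$ evaluations, where $\vartheta=\min\{D/\nu,\ 2D/(\nu+d_w/2)\}$.
\end{theorem}

\section{Conclusion}
For a broad class of nonlinear risk measures, the cost of identifying the PF is controlled by the information gain of a slice. For Mat\'ern kernels this determines the minimax exponent.

Some questions remain open. We have no matching lower bound for value-at-risk. We also have none for concave measures of tail index above $2$, such as the worst-case risk, when $M<d_x+2$ or $\nu<1$. At tail index $\infty$ our upper exponent is the one that uniform estimation already gives. The logarithmic factors are not optimized. Finally, the method needs a simulator that can repeat an environment, and we have counted evaluations only, without studying running time or empirical performance.

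\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:anchor}}
Suppose that $n$ anchors are selected, with Gram matrix $\bm K$. The chain rule for determinants gives
\[
\tfrac12\log\det(\bm I+\bm K/\lambda)=\tfrac12\sum_{i=1}^n\log\big(1+\sigma_{i-1}^2(z_i)/\lambda\big)>\tfrac n2\log2>\kappa .
\]
The left-hand side is the information gain, at noise variance $\varsigma^2$, of repeating each anchor $\lfloor t/n\rfloor$ times. That design has at most $t$ points, which is a contradiction. At termination, expanding the square gives
\[
\Big\|k'(\cdot,z)-\sum_i\omega_i(z)k'(\cdot,z_i)\Big\|^2_{\mathcal H(k')}+\lambda\|\omega(z)\|_2^2=\sigma^2(z)\le\lambda .
\]
Both claims follow, the second by the reproducing property. \qed

\subsection{Proof of Lemma \ref{lem:cover}}
Fix $t$, $m$ and $x\in\X_t$. Note that $|f|\le B$. A constraint with infinite radius is vacuous, so we treat the case $r,\bar r\ge1$.

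\paragraph{Uniform band.} By Lemma~\ref{lem:anchor}, for $w\in\Omega_t$ the estimate $\mu(x,w)$ is Gaussian with bias at most $B\varsigma/\sqrt r$ and variance at most $\varsigma^2/r$. A union bound over $\Omega_t$, together with the rounding error $B/t$, shows that $f(x,\cdot)$ satisfies the first constraint of $G_t(x)$ except with probability $2e^{-\iota}$.

\paragraph{Interpolation on slices.} Let $\tilde f(w)=\sum_i\omega_i(x)f(x_i,w)$, with the anchors and weights of $k_w$, and let $g=\clip(\tilde f)$. These functions are measurable because $\X_t$ is finite and ties are broken in a fixed order. Lemma~\ref{lem:anchor} and \eqref{eq:slice} give
\begin{equation}\label{eq:bias}
\|g-f(x,\cdot)\|_{L^2(P)}\le B\varsigma/\sqrt{\bar r}\le B\varsigma\,2^{-L}.
\end{equation}
Given a draw $w$, the error $\mu_l-\tilde f(w)$ is centered Gaussian with variance at most $\varsigma^24^{-l}$. Its absolute value exceeds $b2^{-l-2}$ with probability at most $2e^{-\iota}$. There are $\sum_jN_j(j+1)\le2t$ such estimates. Hence, except with probability $4te^{-\iota}$, all these errors are within their bounds, and every draw satisfies
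\begin{equation}\label{eq:sand}
g(w)-b2^{-l-1}\le\ell_l\le g(w)
\end{equation}
for each of its indices $l\ge-1$. The case $l=-1$ uses $b\ge2B$.

To avoid conditioning on this event, define
\[
\ell_l^*=\min\{g(w),\max\{\ell_l,\ g(w)-b2^{-l-1}\}\},
\]
and define $Y^*_j$ and $\hat H^*$ from $\ell^*$ as $Y_j$ and $\hat H_x^+$ were defined from $\ell$. The starred and unstarred quantities agree on the event above. The sequence $\ell_l^*$ is nondecreasing, starts at $-B$ and always satisfies \eqref{eq:sand}. Therefore
\[
0\le Y_j^*(\tau)\le b2^{-j},\qquad Y^*_j(\tau)=0\ \text{ if }g(w)\le\tau .
\]
The draws within a level are i.i.d., and $(w,\ell_l^*)$ has the same law at every level $j\ge l$. Thus, for any bounded function $\chi(w)$ and any $\tau\ge-B$,
\begin{equation}\label{eq:tele}
\sum_{j<J}\E[\chi Y_j^*(\tau)]=\E[\chi\,(\ell^*_{J-1}-\tau)_+].
\end{equation}

\paragraph{Tail integrals.} Fix $\alpha\in\{1/t,\ldots,1\}$, and put $J=J(\alpha)$ and $u=b2^{-L}\sqrt{\alpha\iota}$. With $N_L=1<\iota$, we always have $\alpha N_J<\iota$. This gives $\alpha b2^{-J}\le u$.

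Let $j<J$, and let $V\in[0,b2^{-j}]$ be a function of one draw with $\E V^2\le\alpha b^24^{-j}$. By Bernstein's inequality and $\alpha N_j\ge\iota$, each one-sided deviation of $\hat\E_jV$ from $\E V$ is, except with probability $e^{-\iota}$, at most
\begin{equation}\label{eq:bern}
b2^{-j}\Big(\sqrt{\frac{2\alpha\iota}{N_j}}+\frac{2\iota}{3N_j}\Big)\le3b2^{-j}\sqrt{\frac{\alpha\iota}{N_j}}=3u .
\end{equation}

For the upper bound, let $\tau^*$ be the minimizer described after \eqref{eq:H}, and take a grid point $\tau\in[\tau^*,\tau^*+2B/t]$. Since $P(g>\tau)\le\alpha$, the bound \eqref{eq:bern} applies to $V=Y_j^*(\tau)$. Using \eqref{eq:tele} with $\chi=1$ and $\ell^*_{J-1}\le g$,
\[
\hat H^*(\alpha)\le\alpha\tau+\E(g-\tau)_++3Lu\le H(\alpha;g)+2B\alpha/t+3Lu .
\]

For the lower bound, let $\chi$ attain the maximum in \eqref{eq:H}. Since $\E\chi^2\le\alpha$, the bound \eqref{eq:bern} applies to $V=\chi Y_j^*(\tau)$ for every grid point $\tau$. The increments are nonnegative, so $Y_j^*\ge\chi Y_j^*$. Hence
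\[
\alpha\tau+\sum_{j<J}\hat\E_jY_j^*(\tau)\ \ge\ \alpha\tau+\E[\chi(\ell^*_{J-1}-\tau)]-3Lu\ \ge\ H(\alpha;g)-\alpha b2^{-J}-3Lu .
\]
Together these give $|\hat H^*(\alpha)-H(\alpha;g)|\le(3L+1)u+2B\alpha/t$.

For a general $\alpha\in[0,1]$, rounding down to the grid changes $H(\alpha;g)$ by at most $B\min\{\alpha,1/t\}\le B\sqrt{\alpha/t}$. Now use $t^{-1/2}\le2^{-L}$, \eqref{eq:Hlip} and \eqref{eq:bias} to obtain $|\hat H^*(\alpha)-H(\alpha;f(x,\cdot))|\le a_t\sqrt\alpha$. The same argument applies to $-f$, with the same Gaussian event.

We used \eqref{eq:bern} at most $2t(t+2)L\le4t^3$ times. The total failure probability is at most
\[
(2+4t+4t^3)e^{-\iota}\le6t^3e^{-\iota}=\frac{\delta}{M|\X_t|\,t}.
\]
Summing over $x$, $m$ and $t=2,4,\ldots$ completes the proof. \qed

\subsection{Proof of Theorems \ref{thm:acc} and \ref{thm:term}}
Put $\gamma=A_t+e_t$. By \eqref{eq:Hlip}, the pair $f(x,\cdot)$, $f(\pi_t(x),\cdot)$ satisfies \eqref{eq:q} with $a=c=B/t$. So on the event of Lemma~\ref{lem:cover}, for each $x\in\X$ there is $x'\in\hat\Pi_t$ with
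\begin{equation}\label{eq:chain}
\bm F(x)\le\UCB_t(\pi_t(x))+e_t\one\le\LCB_t(x')+\gamma\one\le\bm F(x')+\gamma\one .
\end{equation}

Let $y\in Z^*$. By \eqref{eq:chain}, $y-\gamma\one$ lies in the closed set $\Dom(\bm F(\hat\Pi_t))$. The point $y$ is not interior to this set, because it is not interior to the larger set $\Dom(\bm F(\X))$. The segment from $y-\gamma\one$ to $y$ therefore meets $\Par(\bm F(\hat\Pi_t))$.

Next let $\hat x\in\hat\Pi_t$. If $\bm F(\hat x)+\gamma\one$ were interior to $\Dom(\bm F(\X))$, then \eqref{eq:chain} would give $x'$ with $\LCB_t(x')>\bm F(\hat x)\ge\LCB_t(\hat x)$ in every coordinate. This contradicts $\hat x\in\hat\Pi_t$. So the segment from $\bm F(\hat x)$ to $\bm F(\hat x)+\gamma\one$ meets $Z^*$. This proves Theorem~\ref{thm:acc}.

Any two elements of $G_t(x)$ satisfy \eqref{eq:q} with $(a,c)=(2a_t,2c_t)$. Since $\X_t$ is finite, $\LCB_t(x)\in\Dom(\LCB_t(\hat\Pi_t))$ for every $x\in\X_t$. Hence $A_t\le\max_mq^{(m)}(2a_t,2c_t)$. The same bound holds for $e_t$, because $B/t\le\min\{a_t,c_t\}$. Round $t$ costs at most $Mt(1+\log_4t)$ evaluations, and summing over rounds proves Theorem~\ref{thm:term}. \qed

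\subsection{Proof of Theorem \ref{thm:q} and Table \ref{tab:q}}
Let $g,g'$ satisfy \eqref{eq:q}. By \eqref{eq:Hlip},
\[
|H(v;\pm g)-H(v;\pm g')|\le\eta(v):=\min\{a\sqrt v,\ cv\}.
\]
Put $n=\lceil(\log_2(c/a))_+\rceil$ and $y_i=\min\{2^ia,c\}$. If $v\le4^{-n}$, then $\eta(v)\le cv=y_nv$. If $4^{-i-1}<v\le4^{-i}$ with $0\le i<n$, then $\eta(v)\le2^{i+1}av=2y_iv$. Thus, for all $v\in[0,1]$,
\[
\eta(v)\le2\sum_{i=0}^ny_i\min\{v,4^{-i}\}.
\]

Fix $\psi\in\Psi$. For $z\ge0$, the set $\{\psi>z\}$ is an interval ending at $1$; let $v(z)$ be its length. Fubini's theorem gives $\int Q_g\psi_+=\int_0^\infty H(v(z);g)\,dz$. Therefore
\[
\Big|\int(Q_g-Q_{g'})\psi_+\Big|\le2\sum_{i=0}^ny_i\int_0^\infty\min\{v(z),4^{-i}\}\,dz=2\sum_{i=0}^ny_i\int_{1-4^{-i}}^1\psi_+ .
\]
The last integral equals $\int_{1-v_i}^1\psi$, where $v_i=\min\{4^{-i},v(0)\}$. If $v_i>0$, it is at most $\varphi(v_i)$, and $y_i\le\min\{a/\sqrt{v_i},c\}$. Each summand is thus at most $\Phi(a,c)$.

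The negative part of $\psi$ is handled in the same way, using $-\int_0^vQ_g=H(v;-g)$. Adding the two parts and taking the supremum over $\psi$ gives $|R(g)-R(g')|\le4(n+1)\Phi(a,c)$.

The first three rows of Table~\ref{tab:q} follow from the expressions of these measures through $H$ and from their Lipschitz constants for $\|\cdot\|_\infty$. For the standard deviation, $\varphi(v)\le\sqrt v$ and $K\le1$. It is at most $B$, which gives the row for the variance. The sixth row follows from $\min\{a/\sqrt v,c\}\le(a/\sqrt v)^{2/p}c^{1-2/p}$. The measures in the last row are $1$-Lipschitz for $\|\cdot\|_\infty$. \qed

\subsection{Proof of Lemma \ref{lem:slice} and Theorem \ref{thm:upper}}
We use two known facts about the Mat\'ern-$\nu'$ kernel on $[0,1]^n$.
\begin{itemize}
\item Its Hilbert space consists of the restrictions of the Sobolev space $W^{\nu'+n/2,2}(\mathbb R^n)$, with an equivalent norm \citep[Chapter 10]{wendland05}.
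\item Its maximum information gain is $O(t^{n/(2\nu'+n)}\log t)$ \citep{vakili21b,janz26}. The latter paper obtains the sharp order, which has no logarithm.
\end{itemize}

Let $s=D/2$. Extend $f$ to a continuous $\bar f\in W^{s,2}(\mathbb R^{d_x+d_w})$ of norm at most $CB$. With the unitary Fourier transform $\mathcal F$, Plancherel's theorem in $w$ gives
\[
\int\|\bar f(\cdot,w)\|^2_{W^{s,2}(\mathbb R^{d_x})}\,dw=\iint(1+|u_x|^2)^s\,|\mathcal F\bar f(u_x,u_w)|^2\,du_x\,du_w\le\|\bar f\|^2_{W^{s,2}} .
\]
Since $s=(\nu+d_w/2)+d_x/2$ and the density of $P$ is bounded, Lemma~\ref{lem:slice} follows.

It follows that $\bar\kappa_t=O(t^{d_x/D}\log t)$ and $\kappa_t=O(t^{(d_x+d_w)/D}\log t)$. Mat\'ern kernels are H\"older continuous, so for large $t$, \eqref{eq:order} gives
\begin{equation}\label{eq:mat}
a_t=O\big(t^{-(\nu+d_w/2)/D}\log^{5/2}t\big),\qquad c_t=O\big(t^{-\nu/D}\log t\big).
\end{equation}
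Let $t$ be the last round with $2Mt(1+\log_4t)\le T$. Then $t\asymp T/\log T$. Both exponents in \eqref{eq:mat} are less than $1/2$ in absolute value, and $\Phi$ is nondecreasing and homogeneous of degree one. Hence $\Phi^{(m)}(2a_t,2c_t)\le C(\log T)^3\epsilon_T^{(m)}$. Also $\Lambda=O(\log T)$, because $a_t\ge B/t$. Theorems~\ref{thm:term} and \ref{thm:q} finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $h=1/\lceil T^{1/D}\rceil$, so that $Th^D\le1$. Put $a=h^{\nu+d_w/2}$, $c=h^\nu$ and $\Phi=\Phi^{(m)}(a,c)\asymp\epsilon_T^{(m)}$. For the value of $\epsilon$ chosen in each case, \emph{success} means $I(\hat\Pi)\le\epsilon$. In every case $\epsilon\to0$ as $T\to\infty$.

\paragraph{Testing.} Consider a null instance and $N$ alternatives. Suppose the alternatives add to $f^{(m)}$ functions $\Delta_i$ with disjoint supports and
\begin{equation}\label{eq:test}
T\max_i\|\Delta_i\|_\infty^2\le N\varsigma^2/4 .
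\end{equation}
By the chain rule, the Kullback--Leibler divergences from the null law of the algorithm's history to the $N$ alternative laws sum to at most $T\max_i\|\Delta_i\|_\infty^2/(2\varsigma^2)$. One of them is therefore at most $1/8$, and by Pinsker's inequality the corresponding total variation distance is at most $1/4$. If no output succeeds on both the null and an alternative, then one of these two instances has success probability at most $5/8$.

We separate the instances by the event $\mathcal E$ that $\hat\Pi$ meets $\X_+=\{x:x_1\ge5/8\}$. We also use the following observation. If $\bm F(x')\ge\bm F(x)+2\epsilon\one$ for some $x'$, then $\dist(\bm F(x),Z^*)\ge2\epsilon$, so a successful output cannot contain $x$.

\paragraph{Prescribing the objectives.} For each objective there is a smooth $g_0$ with $R(g_0)=1$. To see this, take a nonzero $\psi\in\Psi$. If $\int\psi\ne0$, then $R$ is positive at one of the constants $\pm1$. Otherwise $\psi$ is nonconstant with mean zero, and $g(w)=w_1$ has a strictly increasing quantile function, so $\int Q_g\psi>0$ by Chebyshev's integral inequality. Rescaling gives $g_0$.

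If $\theta$ is smooth and $|\theta|\le\bar\theta$, the function $(\bar\theta+\xi\theta(x))g_0(w)$ has risk $\xi\bar\theta+\theta(x)$. Its norm is at most $C(\bar\theta+\|\theta\|_{C^{\lceil s\rceil}})$, where $s=D/2$, and its absolute value is at most $C\bar\theta$. Translating an objective does not affect $I$, so we drop the constant $\xi\bar\theta$ and say that $\theta$ is \emph{prescribed}. Below, $\gamma_0>0$ is a constant small enough that all null functions have norm at most $B/2$ for large $T$.

\paragraph{Bumps.} Partition $\X$ and $\Omega$ into cubes of side $h$. For a cube $U$, let $\zeta_U$ be a rescaled copy of a fixed smooth function with values in $[0,1]$. It is supported in the interior of $U$ and equals $1$ on the concentric cube of side $h/2$. Then
\begin{equation}\label{eq:norms}
\|\zeta_U(x)g_0(w)\|_{\mathcal H(k)}^2\le Ch^{d_x-2s}=Ca^{-2},\qquad
\Big\|\zeta_U(x)\sum_{V\in W}\zeta_V(w)\Big\|_{\mathcal H(k)}^2\le C|W|h^{-2\nu},
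\end{equation}
for any set $W$ of cubes of $\Omega$. For integer Sobolev orders these bounds follow from scaling and disjointness of supports, after extending $g_0$ smoothly with compact support. The order $s$ follows by interpolating between orders $0$ and $\lceil s\rceil$. We use only cubes $U\subset\{x_1\le1/4\}$, of which there are at least $h^{-d_x}/8$ for large $T$. Let $x_U$ be the center of $U$.

\paragraph{Case (a).} Let $\theta$ be a fixed smooth function that vanishes outside $\X_+$, with $0\le\theta\le\max\theta=1$. For the null, prescribe
\begin{equation}\label{eq:null}
F^{(m)}=2\epsilon\theta\quad(\text{with }\bar\theta=4\epsilon),\qquad F^{(m')}=-\gamma_0x_1\quad(m'\ne m).
\end{equation}
The front contains a point with $m$-th coordinate $2\epsilon$, whereas $F^{(m)}=0$ outside $\X_+$. So success on the null implies $\mathcal E$.

The alternative for $U$ adds $\Delta_U=4\xi\epsilon\,\zeta_Ug_0$, which adds $4\epsilon\zeta_U$ to $F^{(m)}$. For large $T$ we then have $\bm F(x_U)\ge\bm F(x)+2\epsilon\one$ for all $x\in\X_+$, so success excludes $\mathcal E$.

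Take $\epsilon=\gamma a$. By \eqref{eq:norms}, $\|\Delta_U\|_{\mathcal H(k)}\le C\gamma$. Also $T\|\Delta_U\|_\infty^2/N\le C\gamma^2Th^D\le C\gamma^2$. For a small constant $\gamma$, all instances are admissible and \eqref{eq:test} holds. This proves (a).

\paragraph{Perturbations for (b) and (c).} By (a), we may assume $\Phi\ge C_1a$ for a large constant $C_1$. By the definition of $\Phi$, there are $v\in(0,1]$ and $\psi\in\Psi$ such that
\[
y\,\Gamma(v)\ge\Phi/2,\qquad\text{where }\ y=\min\{a/\sqrt v,c\},\quad\Gamma(u)=\int_{1-u}^1\tilde\psi ,
\]
and $\tilde\psi$ is either $\psi$ or $\beta\mapsto-\psi(1-\beta)$. With the sign $+$ in the first case and $-$ in the second, $R(\pm g)\ge\int Q_g\tilde\psi$ for every $g$. Since $\Gamma(v)\le K$, we have $v\le(2K/C_1)^2$.

Let $n=\lceil2^{d_w}vh^{-d_w}/p_{\min}\rceil$ and $v'=p_{\max}nh^{d_w}\le C(v+h^{d_w})$. For large $C_1$ and $T$ we have $v'\le1/2$. The definition of $y$ gives
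\begin{equation}\label{eq:y}
y^2n\le Ch^{2\nu},\qquad yv'\le Ca ,
\end{equation}
with $C$ independent of $C_1$. Group the cubes of $\Omega$ into at least $h^{-d_w}/(2n)$ disjoint blocks $W$ of $n$ cubes each, and put $g_W=\sum_{V\in W}\zeta_V$. For $0<z<1$ we have $v\le P(g_W>z)\le v'$.

The function $\tilde\psi$ is nondecreasing with $\|\tilde\psi\|_{L^1}\le K$, so $\tilde\psi\ge-2K$ on $[1/2,1)$. Hence $\Gamma(u)\ge\Gamma(v)-2Kv'$ for $u\in[v,v']$. For large $C_1$, it follows that
\[
R(\pm y\,g_W)\ge y\int_0^1\Gamma\big(P(g_W>z)\big)\,dz\ge\Phi/2-2Kyv'\ge\Phi/4 .
\]

Let $\Delta_{U,W}=\pm\gamma y\,\zeta_U(x)g_W(w)$. There are $N\ge h^{-d_x-d_w}/(16n)$ such functions, and their supports are disjoint. By \eqref{eq:norms} and \eqref{eq:y}, their norms are at most $C\gamma$, and $T\gamma^2y^2/N\le C\gamma^2Th^D$. Fix $\gamma$ so small that these norms are at most $B/2$ and \eqref{eq:test} holds.

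Set $\epsilon=\gamma'\Phi\le\gamma'Kh^\nu$ for a further small constant $\gamma'$. In both cases below, the null function $f^{(m)}$ and the dropped constant are $O(\epsilon)$ in absolute value. Since $R$ is $K$-Lipschitz, for small $\gamma'$ the alternative $(U,W)$ satisfies
\begin{equation}\label{eq:effect}
\xi F^{(m)}(x)\ge\gamma\Phi/4-C\epsilon\ge20\epsilon\qquad\text{whenever }\|x-x_U\|_\infty\le h/4 .
\end{equation}

\paragraph{Case (b).} Here $\xi=+1$. Use the null \eqref{eq:null}. By \eqref{eq:effect}, each alternative has $\bm F(x_U)\ge\bm F(x)+2\epsilon\one$ for all $x\in\X_+$. As in (a), success on the null implies $\mathcal E$, and success on an alternative excludes it.

\paragraph{Case (c).} Here $\xi=-1$, so the perturbation makes a design worse. We use the other objectives to make every such loss matter. Since $M-1\ge d_x+1$, we can assign to the indices $m'\ne m$ functions $\eta_{m'}$ as follows: the $d_x$ functions $(x_1-1/2)^2,x_2,\ldots,x_{d_x}$, then minus their sum, and zero for any remaining indices. For the null, prescribe
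\[
F^{(m)}=-8\epsilon x_1\quad(\text{with }\bar\theta=8\epsilon),\qquad F^{(m')}=\gamma_0\eta_{m'}-8\epsilon x_1\quad(m'\ne m).
\]
The reflection $x^\circ=(1-x_1,x_2,\ldots,x_{d_x})$ preserves every $\eta_{m'}$. Thus $\bm F(x^\circ)\ge\bm F(x)+2\epsilon\one$ for $x\in\X_+$, and success on the null excludes $\mathcal E$.

Now suppose that the output succeeds on the alternative $(U,W)$. Let $z=x_U^\circ$, so that $z_1\ge3/4$. The ray from $\bm F(z)$ in the direction $\one$ meets $Z^*$. The first term of $I$ therefore yields $x\in\hat\Pi$ with $\bm F(x)\ge\bm F(z)-2\epsilon\one$.

It follows that $\eta_{m'}(x)-\eta_{m'}(z)\ge-10\epsilon/\gamma_0$ for all $m'\ne m$. These differences sum to zero, and at most $d_x+1$ of them are nonzero, so each has absolute value at most $10d_x\epsilon/\gamma_0$. Since $|z_1-1/2|\ge1/4$, the point $x$ lies within $40d_x\epsilon/\gamma_0$ of either $z$ or $x_U$ in the maximum norm. Because $\nu\ge1$, we have $\epsilon\le\gamma'Kh$, so this distance is at most $h/4$ for small $\gamma'$.

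If $x$ were near $x_U$, then \eqref{eq:effect} would give $F^{(m)}(x)\le-20\epsilon<F^{(m)}(z)-2\epsilon$, a contradiction. So $x$ is near $z$, and $x\in\X_+$. Success on the alternative therefore implies $\mathcal E$, and the testing argument proves (c). \qed

\subsection{Proof of Corollary \ref{cor:p}}
Let $a=T^{-(\nu+d_w/2)/D}$ and $c=T^{-\nu/D}$. If $p_m\le2$, then $\varphi(v)\le C\sqrt v$, so $\epsilon_T^{(m)}\le Ca$. If $p_m>2$, then $\epsilon_T^{(m)}\le Ca^{2/p_m}c^{1-2/p_m}=CT^{-(\nu+d_w/p_m)/D}$, and the choice $v=(a/c)^2$ gives a lower bound of the same order. Theorem~\ref{thm:upper} gives the number of evaluations. Optimality follows from Theorem~\ref{thm:lower}(a) when $p=2$, and from (b) or (c) otherwise. \qed

\subsection{Proof of Theorem \ref{thm:var}}
Since $\nu>1$, the Sobolev embedding shows that $g=f(x,\cdot)$ is Lipschitz, uniformly in $x$. We use the isoperimetric inequality of \citet{lovasz93}: if a convex body of diameter $\Delta$ is partitioned into measurable sets $S_1,S_2,S_3$, and $S_1,S_2$ are at Euclidean distance at least $u$, then $\mathrm{vol}(S_3)\ge(u/\Delta)\min\{\mathrm{vol}(S_1),\mathrm{vol}(S_2)\}$.

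Write $\alpha=\alpha_m$. Let $\alpha/2\le\beta<\beta'\le(1+\alpha)/2$ with $Q_g(\beta)<Q_g(\beta')$, and take $S_1=\{g\le Q_g(\beta)\}$ and $S_2=\{g\ge Q_g(\beta')\}$. Then $P(S_1)\ge\alpha/2$, $P(S_2)\ge(1-\alpha)/2$ and $P(S_3)\le\beta'-\beta$. The bounds on the density and the Lipschitz property now give $Q_g(\beta')-Q_g(\beta)\le C(\beta'-\beta)$.

On the event of Lemma~\ref{lem:cover}, every $g'\in G_t(x)$ satisfies $|H(\cdot\,;g')-H(\cdot\,;g)|\le2a_t$. For $u=\sqrt{a_t}$ and large $t$,
\[
Q_{g'}(\alpha)\le\frac1u\int_\alpha^{\alpha+u}Q_{g'}\le\frac1u\int_\alpha^{\alpha+u}Q_g+\frac{4a_t}u\le Q_g(\alpha)+C\sqrt{a_t}.
\]
Integrating over $[\alpha-u,\alpha]$ gives the corresponding lower bound. Each side of each bounding box thus has length $O(\min\{c_t,\sqrt{a_t}\})$, and the same bound holds for $A_t$. Since $e_t=O(1/t)$, the claim follows from \eqref{eq:mat}. \qed

\end{document}
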